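# Outlier-robust Mean Estimation up to the Breakdown Point without Moment Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study high-dimensional mean estimation when an adversary replaces an $\varepsilon$-fraction of the samples. Chen, Sridharan and Steurer [CSS24] efficiently attain the optimal error $O(\sigma\varepsilon^{1-1/k}(1-2\varepsilon)^{-1/k})$ for all $\varepsilon<\frac12$, provided the bound $\sigma^k$ on the $k$-th moments has a sum-of-squares certificate. The best certifiable $\sigma$ can exceed the true one by an arbitrarily large factor.

We attain this error with the true $\sigma$. The lack of a certificate affects only the running time. That time is polynomial in the dimension whenever the uncertified part of the distribution is subgaussian with any fixed constant, or is a heavy-tailed mixture of subgaussian laws. For such mixtures we also match, up to a factor $2$ and a small additive term, the bias of every one-dimensional trimmed mean. Our main tool is an invariance principle: a pseudo-distribution whose bounded quadratic forms concentrate looks Gaussian from every subgaussian random direction.

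## 1 Introduction

Robust mean estimation asks for the mean of a distribution on $\mathbb R^d$ from samples of which some have been tampered with. The first efficient estimators with error essentially independent of $d$ appeared in [DKK+16, LRV16]. We work in the strong contamination model.

**Definition 1.1** ($\varepsilon$-corruption). A sequence $z_1,\dots,z_n$ is an $\varepsilon$-corruption of $x_1,\dots,x_n$ if $z_i\ne x_i$ for at most $\varepsilon n$ indices. The changes may depend arbitrarily on the sample and its distribution.

The breakdown point of the problem is $\frac12$, and we write $\delta=1-2\varepsilon$ throughout. If all directional $k$-th moments are at most $\sigma^k$, the optimal error has order $\sigma\varepsilon^{1-1/k}\delta^{-1/k}$. Sum-of-squares (SoS) algorithms reach this rate for small $\varepsilon$ [KSS18, HL18], and [CSS24] extends it to every $\varepsilon<\frac12$. For $k>2$, all these results require an SoS proof of the moment bound.

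Later work has approached this requirement in two ways. One supplies certificates, for subgaussian [DHPT25] and log-concave [Sto26] distributions. In the subgaussian case the resulting error is proportional to the subgaussian constant, which may be far larger than $\sigma$. The other treats arbitrary distributions by approximating the $2\to k$ norm. In polynomial time this loses a factor $d^{1/4-1/(2k)}$ [HT26], and the known constant-factor algorithms take time exponential in a power of the input size [BBH+12, JWX26]. Hopkins and Li [HL19] show that general certification faces a barrier from small-set expansion. We therefore ask:

> *Can an efficient estimator achieve the error dictated by the true moments, for all $\varepsilon<\frac12$, when the available certificates are much weaker?*

We show that it can, for every distribution that is a certifiable one plus a mixture of subgaussian ones of bounded scale.

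### 1.1 Our Results

#### 1.1.1 Distributions with bounded higher moments

**Definition 1.2** (Bounded and certified moments). Let $k$ be even. A random vector $Y$ is *$(k,\sigma)$-bounded* if the polynomial $\sigma^k\|v\|^k-\mathbb E\langle Y,v\rangle^k$ is nonnegative. It is *$(k,\sigma)$-certified* if this polynomial is a sum of squares.

**Definition 1.3** (Scale). A random vector $Y$ has *$k$-scale at most $L$* if it can be coupled with a random variable $R\ge0$ such that $\mathbb ER^k\le L^k$ and
$$\Pr\big[\,|\langle Y,v\rangle|>tR \mid R\,\big]\le 2e^{-t^2/2}\qquad\text{for all unit } v \text{ and all } t\ge0 .$$

Constant $R$ gives the subgaussian vectors. Random $R$ allows heavy tails, as in multivariate $t$-distributions. The choice $R=\|Y\|$ shows that *every* $(k,\sigma)$-bounded vector has $k$-scale at most $\sigma\sqrt d$.

**Theorem 1.4.** *Let $k\ge4$ be even and $\varepsilon\in[0,\frac12)$. Let $X\sim\mathcal D$ have mean $\mu^*$, with $X-\mu^*$ being $(k,\sigma)$-bounded. Write $X-\mu^*=X'+X''$, where $X'$ is $(k,\sigma)$-certified and $X''$ has $k$-scale at most $\lambda\sigma$. The two parts may be dependent, and either may be zero.*

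*Let $n\ge C(d^{3k}+\delta^{-3/2})$. Given $\varepsilon,k,\sigma,\lambda$ and an $\varepsilon$-corruption of $n$ independent samples, an algorithm returns $\hat\mu$ such that*
$$\|\hat\mu-\mu^*\|=O\left(\frac{\sigma\,\varepsilon^{1-1/k}}{(1-2\varepsilon)^{1/k}}+\sigma\sqrt{\frac dn}\right)$$
*with probability $0.99$. It runs in time $n^{O(1)}d^{(k+k\lambda)^{O(k)}}$, and in time $n^{O(1)}d^{O(k)}$ if $\lambda=0$.*

The case $\lambda=0$, $\sigma=\sqrt k$ gives Theorem 1.5 of [CSS24] for $k\geq 4$. (For $k=2$ every bound is certified.) Our sample size displays a dependence on $\delta$ that theirs does not. Appendix C.2 shows that some such dependence is necessary.

The improvement is that **neither the error nor the sample size depends on $\lambda$**. For a $\lambda\sigma$-subgaussian distribution, combining [CSS24] with [DHPT25] loses a factor $\lambda\sqrt k$.

For fixed $k$, our running time is polynomial for every constant $\lambda$ and quasi-polynomial for polylogarithmic $\lambda$. The exponent is large, and for $\lambda$ near $\sqrt d$ we gain nothing over exhaustive search.

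No better choice of certificate in [CSS24] removes the dependence on $\lambda$.

**Lemma 1.5** (Certificates lose a power of $\lambda$). *For every even $k\ge4$ there is $c>0$ with the following property. For arbitrarily large $\lambda$ and all sufficiently large $d$, some centered vector in $\mathbb R^d$ is $(k,\sqrt k)$-bounded and has $k$-scale at most $\lambda$, but is not $(k,\sigma)$-certified for any $\sigma<\lambda^{c}$.*

The rate in Theorem 1.4 is optimal. For real $k\ge1$ and $\varepsilon\in(0,\frac12)$ put
$$\omega_k(\varepsilon)=\big(\delta+\delta^k(2\varepsilon)^{1-k}\big)^{-1/k}=\Theta\big(\varepsilon^{1-1/k}\delta^{-1/k}\big).$$
The next lemma is the usual two-point bound, with its constant tracked.

**Lemma 1.6** (Lower bound for bounded moments). *There are two distributions on $\mathbb R$ such that*

1. *their total variation distance is $2\varepsilon$;*
2. *both have $k$-th absolute central moment $1$;*
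3. *their means differ by $2\omega_k(\varepsilon)$.*

#### 1.1.2 Distribution-specific error

Our second theorem replaces the moment bound by a quantity attached to the distribution itself. Let $q_v$ be the quantile function of $\langle X-\mu^*,v\rangle$. For $\varepsilon\le a<\frac12$ define
$$b_a=\sup_{\|v\|=1}\ \frac1{1-2a}\int_{a+\varepsilon}^{1-a+\varepsilon}q_v(p)\,dp .$$
This is the worst bias of the $a$-trimmed mean on an $\varepsilon$-corrupted one-dimensional marginal.

**Theorem 1.7.** *Let $X\sim\mathcal D$ have mean $\mu^*$, and let $X-\mu^*$ have $2$-scale at most $L$. Let $0\le\varepsilon\le a<\frac12$, $h=1-2a$ and $\eta\in(0,1)$. There is $K=\mathrm{poly}(1/\eta,1/h)$ such that the following holds for $n\ge(Kd)^{CK}$. Given $\varepsilon,a,\eta,L$ and an $\varepsilon$-corruption of $n$ independent samples, an algorithm running in time $n^{O(1)}d^{K^{O(K)}}$ returns $\hat\mu$ such that*
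$$\|\hat\mu-\mu^*\|\le 2b_a+\eta L$$
*with probability $0.99$.*

For $a=\varepsilon$, the number $b_a$ is the largest shift of the mean caused by conditioning on a (possibly randomized) event of probability $\delta$. This is the *resilience* of $\mathcal D$ [SCV18]. The conditioned law is within total variation distance $2\varepsilon$ of $\mathcal D$, so even with unlimited data no estimator has error below $b_\varepsilon/2$ on both laws.

**Corollary 1.8.** *Let $\sigma_k=\sup_{\|v\|=1}(\mathbb E|\langle X-\mu^*,v\rangle|^k)^{1/k}$. With $a=\varepsilon>0$, the estimator of Theorem 1.7 has error at most*
$$2\inf_{k\ge1}\ \omega_k(\varepsilon)\,\sigma_k+\eta L .$$

By Lemma 1.6, one estimator is thus within a factor $2$ of the minimax bias, up to $\eta L$, for all real $k$ simultaneously. It is told neither $k$ nor $\sigma_k$.

Taking $a$ near $\frac12$ gives the bias of the median instead. For a Gaussian with unknown covariance $\Sigma\preceq I_d$ and fixed $\varepsilon$, the bound then approaches $2\Phi^{-1}(\frac12+\varepsilon)$, where $\Phi$ is the normal distribution function. This matches the guarantee of the inefficient estimator of [ZJS20].

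### 1.2 Technical Overview

A robust estimator needs to detect directions in which the data have a large $k$-th moment. SoS searches over pseudo-expectations instead of directions. Without a certificate, a pseudo-expectation can report a large moment even on clean data. We exclude these false reports by searching only over *pinned* pseudo-expectations, under which every bounded linear or quadratic form has small variance.

The pinned pseudo-expectations do not form a convex set, but they can be found by branching. We take a maximum-entropy solution, find a quadratic form of large variance using the noncommutative Grothendieck inequality [NRV13], and branch on its value. Each branching lowers the von Neumann entropy by a constant. The tree therefore has constant degree and depth $O(\log d)$.

We then show that a pinned pseudo-expectation and the Gaussian with the same first two moments nearly agree on $\langle x,v\rangle^k$, on average over any subgaussian $x$. The Hessian of their difference is controlled in trace norm by the difference at degree $k-2$. Van Handel's comparison theorem [vH25] and a martingale coupling of Hua, Song and Tudose [HST26] turn this into an induction on $k$. The Gaussian is an actual distribution over directions, so the true moment bound applies to it.

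Several ingredients have precedents. Entropy arguments with Gaussian rounding are used in [BKS14], following [BH13], for a special class of quartic polynomials at logarithmic SoS degree. Our invariance principle is related to the conditional central limit theorem for Gaussian random projections [DF84]. Comparing subgaussian and Gaussian data under a pseudo-expectation is the idea of [DHPT25], where it costs the subgaussian constant.

For Theorem 1.4 we use pinned pseudo-expectations inside a filter [DKK+17], and reach the breakdown point by an overlap argument in the spirit of [CSS24]. For Theorem 1.7 we use them to compute descent directions, as in [CFB19], for a directional trimmed mean [LM21].

### 1.3 Notation

We assume $d\ge2$. The letter $C$ and the notation $O(\cdot)$ denote absolute constants. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_F$ for the Frobenius norm.

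Let $G\sim\mathcal N(0,I_d)$. We write $Y\preceq_{\rm cx}G$ if $\mathbb Ef(Y)\le\mathbb Ef(G)$ for all convex $f$, and $Y\in\mathcal G$ if this holds for all *even* convex $f$.

Pseudo-expectations $\tilde{\mathbb E}$ are over a unit vector $v\in\mathbb R^d$ and have degree at least $4$. We put $\widetilde{\rm Var}(p)=\tilde{\mathbb E}p^2-(\tilde{\mathbb E}p)^2$. A *point mass* is evaluation at an actual unit vector. As is customary, we ignore the exponentially small numerical errors incurred in solving convex programs.

### 1.4 Organization

Sections 2.1 and 2.2 contain the branching algorithm and the invariance principle. We prove Theorem 1.4 in Section 2.3 and Theorem 1.7 in Section 2.4. Appendix A proves Lemma 1.6 and Corollary 1.8, and Appendix B states the results we cite. Appendix C proves Lemma 1.5, and Appendix D contains two elementary approximation arguments.

## 2 Robust Mean Estimation via Pinned Pseudo-Expectations

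### 2.1 Finding a pinned pseudo-expectation

**Definition 2.1.** A pseudo-expectation is *$\gamma$-pinned* if $\widetilde{\rm Var}\langle y,v\rangle\le\gamma^2$ and $\widetilde{\rm Var}(v^TBv)\le\gamma^2$ for all vectors $y$ and symmetric matrices $B$ of norm at most $1$.

Point masses are $\gamma$-pinned for every $\gamma$.

**Lemma 2.2.** *Let $0<\gamma\le\frac12$. Let $\mathcal K$ be a compact convex set of pseudo-expectations, described by a semidefinite program of size $\ell$. There is an algorithm $\mathrm{Branch}(\mathcal K)$, running in time $\ell^{O(1)}d^{O(\gamma^{-5})}$, that returns either a $\gamma$-pinned element of $\mathcal K$ or "none". If $\mathcal K$ contains a point mass, it does not return "none".*

*Proof.* Put $\bar v=(1,v)/\sqrt2$ and $q_B=\bar v^TB\bar v$. The matrix $M=\tilde{\mathbb E}[(\bar v\otimes\bar v)(\bar v\otimes\bar v)^T]$ is positive semidefinite with trace $1$. Its entropy $H(M)=-\operatorname{Tr}M\log M$ is concave and lies in $[0,2\log(d+1)]$. Let $H^*(\mathcal K)$ be the maximum entropy over $\mathcal K$.

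Let $C_0$ be the constant of Fact B.5, and put $\kappa=1/\lceil2\sqrt{C_0}/\gamma\rceil$. The algorithm is as follows.

1. If $\mathcal K$ is empty, return "none". Otherwise find $\tilde{\mathbb E}\in\mathcal K$ with entropy at least $H^*(\mathcal K)-\kappa^4/1024$.
2. Use Fact B.5 to find a symmetric $B$ with $\|B\|\le1$ that maximizes $\widetilde{\rm Var}(q_B)$ up to a factor $C_0$.
3. If $\widetilde{\rm Var}(q_B)\le\kappa^2$, return $\tilde{\mathbb E}$.
4. Otherwise, for each $\beta\in\kappa\mathbb Z\cap[-1,1]$, recurse on
$$\mathcal K_\beta=\{\tilde{\mathbb E}'\in\mathcal K:\ \tilde{\mathbb E}'(q_B-\beta)^2\le\kappa^2/4\}.$$
Return any pseudo-expectation found, or "none" if there is none.

If step 3 returns, then $\widetilde{\rm Var}(q_{B'})\le\gamma^2/4$ for all $\|B'\|\le1$. Each form in Definition 2.1 equals $2q_{B'}$ for such a $B'$, so the output is $\gamma$-pinned. A point mass in $\mathcal K$ belongs to some $\mathcal K_\beta$. It remains to bound the depth of the recursion.

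In step 4, take $\tilde{\mathbb E}'\in\mathcal K_\beta$ with matrix $M'$. Since $\tilde{\mathbb E}(q_B-\beta)^2\ge\widetilde{\rm Var}(q_B)>\kappa^2$,
$$\tfrac34\kappa^2\le\big\langle (B-\beta I)^{\otimes2},\,M-M'\big\rangle\le4\|M-M'\|_1 .$$
The midpoint $(M+M')/2$ is feasible for $\mathcal K$. By Fact B.6,
$$H^*(\mathcal K)\ge\tfrac12H(M)+\tfrac12H(M')+\tfrac18\big(\tfrac3{16}\kappa^2\big)^2 .$$
Hence $H(M')\le H^*(\mathcal K)-\kappa^4/128$. The tree therefore has depth $O(\kappa^{-4}\log d)$ and degree at most $3/\kappa$, so it has $d^{O(\gamma^{-5})}$ nodes. ∎

### 2.2 Rounding

We first bound the expectation of a polynomial by the trace norm of its Hessian.

**Lemma 2.3.** *For every polynomial $f$ and every $Y\preceq_{\rm cx}G$,*
$$|\mathbb Ef(Y)-f(0)|\le\Psi(f):=\sup_{Z\preceq_{\rm cx}G}\mathbb E\|\nabla^2f(Z)\|_1 .$$

*Proof.* It suffices to show $|\mathbb Ef(G)-\mathbb Ef(Y)|\le\Psi(f)/2$, since this also applies to $Y=0$.

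Let $\mathcal F_m$ be increasing finite $\sigma$-algebras that together generate $Y$. The vectors $(1-\frac1m)\mathbb E[Y\mid\mathcal F_m]$ converge to $Y$ in every $L^p$ with $p<\infty$. We may therefore assume that $Y$ is finitely supported and that $Y\preceq_{\rm cx}cG$ for some $c<1$.

Take the maps $F_y$ and the Gaussian $g$ from Fact B.3. Let $J_y$ be the Jacobian of $F_y$, so that $\|J_y\|\le1$ almost everywhere. For $s\in[0,1]$ put
$$Z_s=(1-s)Y+sF_Y(g).$$
By convexity, $Z_s\preceq_{\rm cx}G$. Since $\mathbb E[F_Y(g)\mid Y]=Y$, Fact B.4 gives
$$\frac{d}{ds}\mathbb Ef(Z_s)=\mathbb E\sum_i\operatorname{Cov}\big(F_Y(g)_i,\ \partial_if(Z_s)\mid Y\big)=s\int_0^1\mathbb E\operatorname{Tr}\big[\nabla^2f(Z_s)J_Y(g)J_Y(g_r)^T\big]\,dr .$$
The right side has absolute value at most $s\Psi(f)$. Integrating over $s$ proves the claim. ∎

**Lemma 2.4** (Invariance principle). *Let $\tilde{\mathbb E}$ be $\gamma$-pinned of degree $2t$. Let $u$ be the Gaussian vector with $\mathbb Eu=\tilde{\mathbb E}v$ and $\mathbb Euu^T=\tilde{\mathbb E}vv^T$, and put*
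$$\Delta_j(x)=\tilde{\mathbb E}\langle x,v\rangle^j-\mathbb E_u\langle x,u\rangle^j .$$

1. *We have $\operatorname{Cov}(u)\preceq\gamma^2I_d$, and $\operatorname{Var}(u^TBu)\le4\gamma^2$ for symmetric $B$ with $\|B\|\le1$.*
2. *For even $j\geq 2$, we have $\mathbb E\|u\|^j\le1+\gamma j^{j/2}$.*
3. *For $1\le j\le t$ and $Y\in\mathcal G$, we have $\mathbb E|\Delta_j(Y)|\le\gamma(4j)^j$.*

*Proof.* The covariance bound follows from Definition 2.1. As $\mathbb E\|u\|^2=1$, the Gaussian Poincaré inequality gives $\operatorname{Var}(u^TBu)\le\gamma^2\,\mathbb E\|2Bu\|^2\le4\gamma^2$. This proves part 1.

Every real Gaussian $w$, centered or not, satisfies $\mathbb Ew^{2l}\le(2l-1)!!\,(\mathbb Ew^2)^l\le l^l(\mathbb Ew^2)^l$. Minkowski's inequality then gives $\mathbb E\|u\|^{2l}\le l^l$. By Cauchy–Schwarz and part 1,
$$\mathbb E\|u\|^{2l+2}-\mathbb E\|u\|^{2l}\le2\gamma\,(\mathbb E\|u\|^{4l})^{1/2}\le2\gamma j^{j/2-1}\qquad(0\le l<j/2).$$
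Summing over $l$ proves part 2.

For part 3, let $A_j=\sup_{Y\in\mathcal G}\mathbb E|\Delta_j(Y)|$. Then $A_1=A_2=0$. Fix $j\ge3$.

*Fixed vectors.* Let $\|y\|\le1$ and $\beta=\tilde{\mathbb E}\langle y,v\rangle\in[-1,1]$. For $1\le i\le j$,
$$\Delta_i(y)=\beta\Delta_{i-1}(y)+\tilde{\mathbb E}\big[\langle y,v\rangle^{i-1}(\langle y,v\rangle-\beta)\big]-\mathbb E\big[\langle y,u\rangle^{i-1}(\langle y,u\rangle-\beta)\big].$$
By Cauchy–Schwarz, each of the last two terms is at most $\gamma j^{(j-1)/2}$ in absolute value. Hence
$$|\Delta_j(y)|\le2\gamma j^j.\tag{2.1}$$

*Dominated vectors.* Let $B$ be symmetric with $\|B\|\le1$, and now put $\beta=\tilde{\mathbb E}v^TBv=\mathbb Eu^TBu\in[-1,1]$. With $l=j-2$,
$$\frac{\langle B,\nabla^2\Delta_j(x)\rangle}{j(j-1)}=\beta\Delta_l(x)+\tilde{\mathbb E}\big[\langle x,v\rangle^l(v^TBv-\beta)\big]-\mathbb E\big[\langle x,u\rangle^l(u^TBu-\beta)\big].$$
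Applying Cauchy–Schwarz and maximizing over $B$ gives
$$j^{-2}\|\nabla^2\Delta_j(x)\|_1\le|\Delta_l(x)|+\gamma\big(\tilde{\mathbb E}\langle x,v\rangle^{2l}\big)^{1/2}+2\gamma\big(\mathbb E_u\langle x,u\rangle^{2l}\big)^{1/2}.$$
The two expressions under the square roots are convex in $x$ (Fact B.1). Their expectations at $x=G$ are at most $l^l$ and $l^{2l}$, so the same bounds hold at any $Z\preceq_{\rm cx}G$. Since $\Delta_j(0)=0$, Lemma 2.3 yields
$$|\mathbb E\Delta_j(Y)|\le j^2A_{j-2}+3\gamma j^j\qquad\text{for all }Y\preceq_{\rm cx}G.\tag{2.2}$$

*General vectors.* Let $Y\in\mathcal G$ and $y=\mathbb EY$, so that $\|y\|\le1$. Let $Y'$ equal $Y$ or $-y$ according to an independent fair coin. For convex $f$, Jensen's inequality gives
$$\mathbb Ef(Y')\le\tfrac12\mathbb E[f(Y)+f(-Y)]\le\mathbb Ef(G).$$
Thus $Y'\preceq_{\rm cx}G$. Since $\mathbb E\Delta_j(Y)=2\mathbb E\Delta_j(Y')-\Delta_j(-y)$, the bounds (2.1) and (2.2) give
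$$|\mathbb E\Delta_j(Y)|\le2j^2A_{j-2}+8\gamma j^j.$$

An even convex function is smallest at $0$, so $\mathcal G$ is closed under multiplication by indicators. Applying the last bound to $Y\mathbf 1[\Delta_j(Y)>0]$ and $Y\mathbf 1[\Delta_j(Y)<0]$ gives
$$A_j\le4j^2A_{j-2}+16\gamma j^j .$$
By induction, each term on the right is at most $\frac14\gamma(4j)^j$. ∎

### 2.3 Optimal error for bounded moments

In this section pseudo-expectations have degree $2k$. Each defines a seminorm
$$N(x)=\big(\tilde{\mathbb E}\langle x,v\rangle^k\big)^{1/k}\le\|x\|$$
by Fact B.1. We call $N$ *admissible* if $\tilde{\mathbb E}$ is $\gamma$-pinned, where
$$\gamma=\big(4c_0k\max\{\lambda,1\}\big)^{-k}$$
and $c_0$ is the constant of Fact B.2. In particular, $|\langle\cdot,e\rangle|$ is admissible for every unit vector $e$.

The next lemma takes the place of the certificate.

**Lemma 2.5.** *Under the assumptions of Theorem 1.4, every admissible $N$ satisfies $\mathbb EN(X-\mu^*)^k\le(4\sigma)^k$.*

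*Proof.* The certificate gives $\mathbb EN(X')^k\le\sigma^k$. By Minkowski's inequality, $X''$ is $(k,2\sigma)$-bounded.

Let $R$ be the scale variable of $X''$. If $R=0$ then $X''=0$. Conditionally on any value $R>0$, we have $X''/(c_0R)\in\mathcal G$ by Fact B.2. Since $\Delta_k$ is homogeneous, Lemma 2.4 gives
$$\begin{aligned}\mathbb EN(X'')^k&=\mathbb E_u\mathbb E\langle X'',u\rangle^k+\mathbb E\Delta_k(X'')\\&\le(2\sigma)^k(1+\gamma k^{k/2})+\gamma(4c_0k\lambda\sigma)^k\ \le\ (3\sigma)^k .\end{aligned}$$
Minkowski's inequality completes the proof. ∎

**Algorithm 2.6** (Filter). The input is $z_1,\dots,z_n$, $\varepsilon$ and $s>0$. Put $r=s(4/\delta)^{1/k}$, set all weights $w_i=1$, and repeat the following steps.

1. Let $\mu_w=\sum_iw_iz_i/\sum_iw_i$. Run Branch on
$$\Big\{\tilde{\mathbb E}:\ \tfrac1n\textstyle\sum_iw_i\,\tilde{\mathbb E}\langle z_i-\mu_w,v\rangle^k\ge(16r)^k\Big\}.$$
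If it returns "none", output $\mu_w$. Otherwise let $N$ be the resulting seminorm.
2. Find an input point $c$ such that $N(z_i-c)\le2r$ for more than $n/2$ indices $i$.
3. Put $\tau_i=N(z_i-c)^k$ and $\tau_{\max}=\max_{i:\,w_i>0}\tau_i$. Multiply each $w_i$ by $1-\tau_i/\tau_{\max}$.

**Lemma 2.7.** *Let $x_1,\dots,x_n$ have average $\bar\mu$, and suppose that $\frac1n\sum_iN(x_i-\bar\mu)^k\le s^k$ for all admissible $N$. On any $\varepsilon$-corruption with $\varepsilon<\frac12$, Algorithm 2.6 stops within $n$ updates, and its output satisfies*
$$\|\mu_w-\bar\mu\|=O\big(s\,\varepsilon^{1-1/k}\delta^{-1/k}\big).$$

*Proof.* Let $S=\{i:z_i=x_i\}$, and consider a round that reaches step 2.

*The center.* By Markov's inequality, at most $\delta n/4$ indices have $N(x_i-\bar\mu)>r$. Hence at least $(1-\varepsilon-\delta/4)n>n/2$ input points are within $N$-distance $r$ of $\bar\mu$. Any one of them is a valid choice of $c$. Two majorities overlap, so every valid $c$ satisfies $N(c-\bar\mu)\le3r$. Minkowski's inequality now gives
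$$\frac1n\sum_{i\in S}w_i\tau_i\le(s+3r)^k\le(4r)^k .$$

*The update.* By Jensen's inequality, $(\sum_iw_i)N(\mu_w-c)^k\le\sum_iw_i\tau_i$. Therefore
$$16r\le\Big(\frac1n\sum_iw_iN(z_i-\mu_w)^k\Big)^{1/k}\le2\Big(\frac1n\sum_iw_i\tau_i\Big)^{1/k}.$$
So $S$ accounts for at most a $2^{-k}\le\frac1{16}$ fraction of the weight removed in this round. The other indices can lose at most $\varepsilon n$ in total, so $S$ loses at most $\varepsilon n/15$ over the whole run. In particular $\mu_w$ is always defined. Each update sets a new weight to zero, so the algorithm stops.

*The output.* Put $w_i'=w_i\mathbf 1[i\in S]$. Then $\frac1n\sum_i(1-w_i')\le\frac{16}{15}\varepsilon$, and so $W:=\frac1n\sum_iw_i'\ge\frac7{15}$. We have
$$W(\mu_w-\bar\mu)=\frac1n\sum_{i\notin S}w_i(z_i-\mu_w)-\frac1n\sum_i(1-w_i')(x_i-\bar\mu).$$
Branch returned "none", so $\frac1n\sum_iw_i\langle z_i-\mu_w,e\rangle^k<(16r)^k$ for every unit $e$. Hölder's inequality in each direction gives
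$$W\|\mu_w-\bar\mu\|\le16r\,\varepsilon^{1-1/k}+s(2\varepsilon)^{1-1/k}.\qquad∎$$

*Proof of Theorem 1.4.* Normalize $\sigma=1$ and $\mu^*=0$. Minkowski's inequality gives $\mathbb E\|X\|^k\le d^{k/2}$. Put $\alpha=n^{-2/3}\le\delta/4$ and
$$\bar X=X\,\mathbf 1\big[\|X\|^k\le1000\,d^{k/2}/\alpha\big].$$
Then $\Pr[\bar X\ne X]\le\alpha/1000$ and $\mathbb E\|\bar X\|^{2k}\le1000\,d^k/\alpha$. By Hölder's inequality, $\|\mathbb E\bar X\|\le\alpha^{1-1/k}\le n^{-1/2}$.

Let $x_i$ be the clean samples truncated in this way, and let $\bar\mu$ be their average. By Markov's inequality, each of the following holds with probability at least $0.999$:

- At most $\alpha n$ samples are truncated.
- $\big\|\frac1n\sum_ix_i^{\otimes k}-\mathbb E\bar X^{\otimes k}\big\|_F^2\le10^6d^kn^{-1/3}\le1$.
- $\|\bar\mu\|^2\le1000(d+1)/n\le1$.

Assume all three. Since $\|\tilde{\mathbb E}v^{\otimes k}\|_F\le1$, Lemma 2.5 gives $\frac1n\sum_iN(x_i)^k\le4^k+1$ for all admissible $N$ at once. Thus the hypothesis of Lemma 2.7 holds with $s=6$.

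The input is an $(\varepsilon+\alpha)$-corruption of the $x_i$, and $1-2(\varepsilon+\alpha)\ge\delta/2$. Running Algorithm 2.6 at this corruption rate gives error
$$O\big((\varepsilon+\alpha)^{1-1/k}\delta^{-1/k}+\sqrt{d/n}\big).$$
If $\alpha\le\varepsilon$, this is the claimed bound. Otherwise $\delta\ge\frac12$, and the first term is $O(n^{-1/2})$.

The running time follows from Lemma 2.2. If $\lambda=0$, Lemma 2.5 holds for all pseudo-expectations, so each call to Branch can be replaced by one semidefinite program. ∎

### 2.4 Application: distribution-specific error

We now prove Theorem 1.7. Let $\zeta=\Theta(\eta h^3)$ be sufficiently small, with $1/\zeta$ an integer. Put
$$K=576\,\zeta^{-8},\qquad\gamma=K^{-C'K},\qquad\Gamma=\zeta\mathbb Z\cap[-1/\zeta,1/\zeta),$$
where $C'$ is a large absolute constant. Pseudo-expectations now have degree $2K$.

Write $[x]_0^1=\min\{1,\max\{0,x\}\}$. For $r\in\Gamma$ and $\beta\in\mathbb R^\Gamma$ define
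$$\varphi_r(y)=\Big[\frac{y-r}{\zeta}\Big]_0^1,\qquad T(\beta)=-\frac1\zeta+\zeta\sum_{r\in\Gamma}\Big[\frac{\beta_r-a}{h}\Big]_0^1 .$$
The function $T$ is nondecreasing in each coordinate. Since $|\Gamma|=2\zeta^{-2}$, changing every coordinate by $O(\zeta^2)$ changes $T$ by $O(\zeta/h)$.

We need two elementary lemmas, proved in Appendix D. The first says that $T$ computes a trimmed mean from tail probabilities. The second is a standard polynomial approximation of the kind used in [DGJ+10].

**Lemma 2.8.** *Let $W$ be a real random variable with $\mathbb EW^2\le1$ and quantile function $q$. If $|c|\le a$ and $\beta_r=\mathbb E\varphi_r(W)+c$, then*
$$\Big|T(\beta)-\frac1h\int_{a+c}^{1-a+c}q(p)\,dp\Big|\le\frac{2\zeta}h .$$

**Lemma 2.9.** *For each $r$ one can compute a polynomial $P_r$ of degree at most $K$, whose coefficients have absolute sum $e^{O(K)}$, such that for all real $y$*
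$$\varphi_r(y/\zeta)\le P_r(y)\le\varphi_r(y/\zeta)+2\zeta^2+6\Big(\frac{y}{2\sqrt K}\Big)^K .$$

*Proof of Theorem 1.7.* Let $R$ be the scale variable of $X-\mu^*$. Integrating the tail bound gives $\mathbb E\langle X-\mu^*,e\rangle^2\le4L^2$ for unit $e$.

*Step 1: a warm start.* Let $X^\circ=X$ if $R\le100L/h$, and $X^\circ=\mu^*$ otherwise. Since $h\le\delta$, we have $\Pr[X^\circ\neq X]\le\delta/10^4$. So with probability $0.999$ the input is an $(\varepsilon+\delta/4)$-corruption of independent copies of $X^\circ$.

The mean of $X^\circ$ is within $O(L/h)$ of $\mu^*$. Its centered version is $(4,O(L/h))$-bounded and has $4$-scale $O(L/h)$. We apply Theorem 1.4 with $k=4$ and $\lambda=1$; its proof gives success probability $0.997$. We obtain $\theta_0$ with
$$\|\theta_0-\mu^*\|\le r_0:=C_1L/h^2,$$
where $C_1\ge2$ is an absolute constant. Let $\Omega$ be the ball of radius $r_0$ around $\theta_0$.

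Choose the unit of length so that $r_0=1/(4c_0)$. Then $L=h^2/(4c_0C_1)$, and it suffices to reach error $2b_a+O(\zeta/h)$. Every $\theta\in\Omega$ satisfies $\|\theta-\mu^*\|\le1/(2c_0)$, and hence $\mathbb E\langle X-\theta,e\rangle^2\le1$ for unit $e$.

Let $A$ be the event $R\le L/\zeta$, so that $\Pr[A]\ge1-\zeta^2$. Put $Y_\theta=\zeta(X-\theta)\mathbf 1_A$. This vector is the average of $2\zeta(X-\mu^*)\mathbf 1_A$ and $2\zeta(\mu^*-\theta)\mathbf 1_A$. Both lie in $\mathcal G$ by Fact B.2, so $Y_\theta\in\mathcal G$.

*Step 2: sampling.* With probability $0.997$, the clean sample has the following properties.

- (a) The empirical and true probabilities of every halfspace differ by at most $\zeta^2$.
- (b) The event $A$ fails for at most $2\zeta^2n$ samples.
- (c) For all $j\le K$ and $\|\theta-\mu^*\|\le1$, the empirical and true means of $Y_\theta^{\otimes j}$ differ by at most $\gamma$ in Frobenius norm.

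Property (a) is the Vapnik–Chervonenkis bound, and (b) is Hoeffding's inequality. For (c), binomial expansion shows that it suffices to have accuracy $\gamma2^{-K}$ for the tensors $\mathbf 1_AY_{\mu^*}^{\otimes j}$ with $0\le j\le K$. Their expected squared norms are at most $(Kd)^K$, so Chebyshev's inequality applies.

*Step 3: the direction subroutine.* Fix $\theta\in\Omega$. For each $\beta\in(\zeta^2\mathbb Z\cap[0,1])^\Gamma$, run Branch on the set of $\tilde{\mathbb E}$ satisfying
$$\frac1n\sum_i\min\Big\{1,\ \tilde{\mathbb E}P_r\big(\zeta\langle z_i-\theta,v\rangle\big)\Big\}\ge\beta_r\qquad\text{for all }r\in\Gamma.\tag{2.3}$$
With one auxiliary variable for each minimum, this is a semidefinite program. Among the successful calls, take one that maximizes $T(\beta)$, and return $m(\theta)=\tilde{\mathbb E}v$. Note that $\|m(\theta)\|\le1$. We claim that
$$\langle\mu^*-\theta,\,m(\theta)\rangle\ge\|\mu^*-\theta\|-2b_a-O(\zeta/h).\tag{2.4}$$

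For $y\in\mathbb R^d$ let $p(y)\in\mathbb R^\Gamma$ have coordinates $p_r(y)=\mathbb E\varphi_r(\langle X-\theta,y\rangle)$. Apply Lemma 2.8 with $c=\pm\varepsilon$, and use the definition of $b_a$ in the directions $\pm e$. For every unit $e$ this gives
$$\begin{aligned}T(p(e)+\varepsilon)&\le\langle\mu^*-\theta,e\rangle+b_a+2\zeta/h,\\ T(p(e)-\varepsilon)&\ge\langle\mu^*-\theta,e\rangle-b_a-2\zeta/h,\end{aligned}\tag{2.5}$$
where $\varepsilon$ is added to or subtracted from every coordinate.

*Step 4: a lower bound on $T(\beta)$.* Let $e$ be a unit vector in the direction of $\mu^*-\theta$. Each $\varphi_r$ is an average of threshold functions, so (a) gives
$$\frac1n\sum_i\varphi_r(\langle z_i-\theta,e\rangle)\ge p_r(e)-\varepsilon-\zeta^2 .$$
Round the left sides down to the grid. Since $\min\{1,P_r(\zeta y)\}\ge\varphi_r(y)$, the point mass at $e$ satisfies (2.3) for the rounded vector, and that call succeeds. By (2.5), the selected $\beta$ satisfies
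$$T(\beta)\ge\|\mu^*-\theta\|-b_a-O(\zeta/h).\tag{2.6}$$

*Step 5: an upper bound on $T(\beta)$.* Let $\tilde{\mathbb E}$ be the selected pseudo-expectation, and let $u$ be its Gaussian from Lemma 2.4. The polynomial $P_r$ is nonnegative and univariate, hence a sum of squares. So $\tilde{\mathbb E}P_r(\langle x,v\rangle)\ge0$ for every $x$.

Corrupted samples and samples outside $A$ contribute at most $\varepsilon+2\zeta^2$ to (2.3). The other samples contribute at most the empirical mean of $\tilde{\mathbb E}P_r(\langle Y_\theta,v\rangle)$ over the clean sample. Applying (c) and Lemma 2.4 to each monomial gives
$$\beta_r\le\varepsilon+2\zeta^2+\mathbb E_u\mathbb EP_r(\langle Y_\theta,u\rangle)+e^{O(K)}\gamma\big(1+(4K)^K\big).$$
For large $C'$ the last term is at most $\zeta^2$. Moreover,
$$\mathbb E_u\mathbb E\langle Y_\theta,u\rangle^K\le K^{K/2}\,\mathbb E\|u\|^K\le2K^{K/2}.$$
Lemma 2.9 and $\Pr[A]\ge1-\zeta^2$ therefore give
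$$\beta_r\le\mathbb E_u\,p_r(u)+\varepsilon+O(\zeta^2).$$

We now pass from $u$ to a single unit vector. Each $p_r$ is $\zeta^{-1}$-Lipschitz, so $\operatorname{Var}p_r(u)\le\gamma^2\zeta^{-2}$ by the Poincaré inequality. The variances of $\|u\|^2$, of $\langle\mu^*-\theta,u\rangle$ and of all the $p_r(u)$ thus sum to at most $9\gamma^2\zeta^{-4}$. Hence for some outcome $u_0$, all these quantities are within $3\gamma\zeta^{-2}$ of their means.

Put $e=u_0/\|u_0\|$. Then $\|e-u_0\|\le\big|\|u_0\|^2-1\big|\le3\gamma\zeta^{-2}$. Since $\gamma\le\zeta^5$,
$$\beta_r\le p_r(e)+\varepsilon+O(\zeta^2)\quad\text{for all } r,\qquad\langle\mu^*-\theta,e\rangle\le\langle\mu^*-\theta,m(\theta)\rangle+O(\zeta^2).$$
By (2.5),
$$T(\beta)\le\langle\mu^*-\theta,m(\theta)\rangle+b_a+O(\zeta/h).$$
Together with (2.6), this proves (2.4).

*Step 6: descent.* For $0\le t<\zeta^{-2}$, let $\theta_{t+1}$ be the projection of $\theta_t+\zeta m(\theta_t)$ onto $\Omega$. Since $\mu^*\in\Omega$,
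$$\|\theta_{t+1}-\mu^*\|^2\le\|\theta_t-\mu^*\|^2-2\zeta\langle\mu^*-\theta_t,m(\theta_t)\rangle+\zeta^2 .$$
Summing over $t$ shows that the average of $\langle\mu^*-\theta_t,m(\theta_t)\rangle$ is at most $\zeta$. Output the average $\hat\mu$ of these $\theta_t$. By (2.4) and convexity,
$$\|\hat\mu-\mu^*\|\le2b_a+O(\zeta/h).$$

The total failure probability is below $0.01$. The descent makes $K^{O(K)}$ calls to Branch, each taking time $n^{O(1)}d^{K^{O(K)}}$. ∎

## A Information-Theoretic Bounds

*Proof of Lemma 1.6.* Write $\omega=\omega_k(\varepsilon)$. Let $\mathcal D_1$ put mass $\delta$ at $0$ and mass $2\varepsilon$ at $\omega/(2\varepsilon)$, and let $\mathcal D_2$ be its reflection about $0$. Their total variation distance is $2\varepsilon$, and their means are $\pm\omega$. Both have $k$-th absolute central moment
$$\delta\omega^k+2\varepsilon\Big(\frac{\delta\omega}{2\varepsilon}\Big)^k=1.\qquad∎$$

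*Proof of Corollary 1.8.* Fix a unit $v$, and let $b$ be the average of $q_v$ on $[2\varepsilon,1]$. Since $\int_0^1q_v=0$, its average on $[0,2\varepsilon]$ is $-\delta b/(2\varepsilon)$. Jensen's inequality on the two intervals gives
$$\sigma_k^k\ge\delta|b|^k+2\varepsilon\Big|\frac{\delta b}{2\varepsilon}\Big|^k=\Big|\frac{b}{\omega_k(\varepsilon)}\Big|^k .$$
Hence $b_\varepsilon\le\omega_k(\varepsilon)\sigma_k$ for every $k\ge1$. ∎

## B Preliminaries

### B.1 Sum-of-squares toolkit

A degree-$2t$ pseudo-expectation on the sphere is a linear functional on polynomials of degree at most $2t$. It satisfies $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}p^2\ge0$ and $\tilde{\mathbb E}[(\|v\|^2-1)p]=0$ whenever the degrees permit. These conditions form a semidefinite program of size $d^{O(t)}$.

**Fact B.1.** Let $\tilde{\mathbb E}$ have degree $2t$.

1. Cauchy–Schwarz holds: $(\tilde{\mathbb E}pq)^2\le\tilde{\mathbb E}p^2\cdot\tilde{\mathbb E}q^2$ for $p,q$ of degree at most $t$.
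2. We have $\|\tilde{\mathbb E}v^{\otimes j}\|_F\le1$ for $j\le2t$.
3. For even $2\le j\le2t$, the function $x\mapsto\tilde{\mathbb E}\langle x,v\rangle^j$ is convex, and its $j$-th root is a seminorm.

Part 2 follows by applying part 1 to each entry and summing. For part 3, the second derivative in direction $y$ is $j(j-1)\tilde{\mathbb E}\langle x,v\rangle^{j-2}\langle y,v\rangle^2\ge0$, and the function is even, nonnegative and homogeneous.

### B.2 Gaussian comparison

**Fact B.2** ([vH25, Theorem 1.1]). There is an absolute constant $c_0\ge1$ with the following property. Suppose that $r>0$ and $\Pr[|\langle Y,v\rangle|>tr]\le2e^{-t^2/2}$ for all unit $v$ and $t\ge0$. If $Y$ is centered, then $Y/(c_0r)\preceq_{\rm cx}G$.

Without centering, multiplying $Y$ by an independent random sign shows that $Y/(c_0r)\in\mathcal G$.

**Fact B.3** ([HST26, Proposition 3.3] and [Caf00]). Let $Y$ be finitely supported with $Y\preceq_{\rm cx}cG$ for some $c<1$. Let $g\sim\mathcal N(0,I_d)$ be independent of $Y$. There are $1$-Lipschitz maps $F_y:\mathbb R^d\to\mathbb R^d$ such that $\mathbb EF_y(g)=y$ and $F_Y(g)\sim\mathcal N(0,I_d)$.

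Indeed, [HST26] gives a coupling in which the law of $G$ given $Y=y$ has mean $y$ and a log-concave density with respect to $\mathcal N(0,I_d)$. By Caffarelli's contraction theorem, such a law is a $1$-Lipschitz image of $\mathcal N(0,I_d)$.

**Fact B.4** (Gaussian covariance identity). Let $g,g'$ be independent standard Gaussian vectors, and put $g_r=rg+\sqrt{1-r^2}\,g'$. For locally Lipschitz $f_1,f_2$ with polynomially bounded gradients,
$$\operatorname{Cov}(f_1(g),f_2(g))=\int_0^1\mathbb E\langle\nabla f_1(g_r),\nabla f_2(g)\rangle\,dr .$$

### B.3 Matrix inequalities

**Fact B.5** ([NRV13, Theorem 1]). There is an absolute constant $C_0$ and a polynomial-time algorithm that maximizes any given bilinear form over pairs of orthogonal matrices up to a factor $C_0$.

We apply this to the pseudo-covariance of $q_U$ and $q_V$. The spectral unit ball is the convex hull of the orthogonal matrices, so the optimum is at least $\max_{\|B\|\le1}\widetilde{\rm Var}(q_B)$. By Cauchy–Schwarz, one of the two output matrices has pseudo-variance at least $1/C_0$ times this maximum. Its symmetric part is the matrix $B$ used in Lemma 2.2.

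**Fact B.6** (Strong concavity of entropy). For positive semidefinite $M,M'$ of trace $1$,
$$H\big(\tfrac{M+M'}2\big)\ge\tfrac12H(M)+\tfrac12H(M')+\tfrac18\|M-M'\|_1^2 .$$
This is the quantum Pinsker inequality, applied to each of $M$ and $M'$ against their midpoint.

## C Additional Discussion

### C.1 The gap between true and certified moments

We amplify a gap in fixed dimension by tensoring, a standard device for $2\to k$ norms [BBH+12].

*Proof of Lemma 1.5.* By Hilbert's theorem, there is a nonnegative form $q$ of degree $k$ in four variables that is not a sum of squares. The cone of sums of squares is closed, so some linear functional $\ell$ is nonnegative on it and has $\ell(q)<0$. After adding a small multiple of integration over the sphere and rescaling, we may assume $\ell(\|v\|^k)=1$.

The cone of sums of $k$-th powers of linear forms is dual to the cone of nonnegative forms. The form $\|v\|^k$ is proportional to $\mathbb E\langle G,v\rangle^k$, so it pairs positively with every nonzero nonnegative form. It is therefore interior to the first cone. Hence, for small $c'>0$, there is a symmetric, finitely supported $Y$ with
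$$\mathbb E\langle Y,v\rangle^k=\|v\|^k-c'q(v).$$
In particular $Y$ is $(k,1)$-bounded. Fix $D\ge2$ with $\|Y\|\le D$.

Let $X_r$ be the tensor product of $r$ independent copies of $Y$. It is $(k,1)$-bounded by induction, since for a matrix $V$ with rows $V_i$,
$$\|\langle Y\otimes X_{r-1},V\rangle\|_{L^k}^2\le\big\|\,\|VX_{r-1}\|\,\big\|_{L^k}^2\le\sum_i\|\langle V_i,X_{r-1}\rangle\|_{L^k}^2\le\|V\|_F^2 .$$

Suppose that $X_r$ is $(k,\sigma)$-certified. Substitute $v_1\otimes\dots\otimes v_r$ into the certificate and apply $\ell^{\otimes r}$. This functional is nonnegative on the resulting squares, because its moment matrix is a tensor power of a positive semidefinite matrix. We obtain $\sigma^k\ge(1-c'\ell(q))^r$. With $\lambda=D^r$, this reads $\sigma\ge\lambda^c$ for some $c>0$ depending only on $k$.

To reach larger dimensions, concatenate independent copies of $X_r$ and pad with zeros. The result has $k$-scale at most $\lambda$ by Hoeffding's inequality. It is $(k,\sqrt k)$-bounded by the Khintchine and Minkowski inequalities. Any certificate for it restricts to a certificate for $X_r$. ∎

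### C.2 Dependence of the sample size on $\delta$

Let $n$ be odd and $\delta=1/n$. Let $X=\mu^*+n^{1/k}G$ with probability $1/n$, and $X=\mu^*$ otherwise. Then $X-\mu^*$ is $(k,\sqrt k)$-certified.

With probability at least $1/e$, exactly one sample $y$ differs from $\mu^*$. The adversary then moves a random half of the other samples to $2y-\mu^*$. If $\mu^*$ is uniform on a ball whose radius tends to infinity, the two candidates $\mu^*$ and $2y-\mu^*$ become equally likely given the input. Their distance is $2\delta^{-1/k}\|G\|$.

Every estimator therefore errs by $\Omega(\sqrt d\,\delta^{-1/k})$ with probability above $0.01$. So no sample size depending only on $d$ and $k$ suffices for all $\varepsilon<\frac12$.

## D Missing Proofs

*Proof of Lemma 2.8.* Let $W'=q(U)$ with $U$ uniform on $[a+c,1-a+c]$. The quantity to be approximated is $\mathbb EW'$. We have $\mathbb EW'^2\le1/h$ and
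$$\Pr[W'>r]=\Big[\frac{\Pr[W>r]+c-a}{h}\Big]_0^1 .$$
Also $\Pr[W>r+\zeta]\le\mathbb E\varphi_r(W)\le\Pr[W>r]$. Comparing the upper and lower Riemann sums of a monotone function, we find that $T(\beta)$ is within $\zeta$ of
$$-\frac1\zeta+\int_{-1/\zeta}^{1/\zeta}\Pr[W'>r]\,dr .$$
This is the mean of $W'$ clipped to $[-1/\zeta,1/\zeta]$. Clipping changes the mean by at most $\zeta\,\mathbb EW'^2\le\zeta/h$. ∎

*Proof of Lemma 2.9.* The function $f(y)=\varphi_r(y/\zeta)$ is $\zeta^{-2}$-Lipschitz. Put $D=4\sqrt K$. Jackson's theorem gives an explicit polynomial $Q$ of degree at most $K$ with
$$|Q-f|\le6D\zeta^{-2}/K=\zeta^2\qquad\text{on }[-D,D].$$
In particular $|Q|\le2$ on this interval. Outside it, the extremal property of Chebyshev polynomials gives $|Q(y)|\le2(2y/D)^K$, since $K$ is even. Thus $|Q(y)-f(y)|\le\zeta^2+3(2y/D)^K$ for all real $y$.

The polynomial $P_r(y)=Q(y)+\zeta^2+3(2y/D)^K$ satisfies the stated inequalities. It is bounded by $9$ on $[-1,1]$. Expanding it in Chebyshev polynomials shows that its coefficients have absolute sum $e^{O(K)}$. ∎
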